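# Existence and non-existence of route and departure choice dynamic user equilibrium with costs incurred en route

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Friesz and Yao (2013) established the existence of the *simultaneous route-and-departure choice dynamic user equilibrium* (SRDC-DUE) on networks of Vickrey queues, without *a priori* bounds on path flows. Their travel costs depend only on departure and arrival times. We ask how far this result extends to costs incurred along the way, such as time-varying tolls or link-dependent values of time. Throughout, the horizon is large and drivers cannot wait voluntarily.

We define an explicit index $\Theta$ from the capacities and the slopes of the costs, and prove existence when $\Theta<1$. The threshold is sharp: any path with finite index at least one can be embedded in a network, with suitably designed costs, that has no equilibrium. Existence can also fail for identical commuters with linear schedule penalties. For every small $\varepsilon$, one toll falling at rate $\varepsilon$ keeps the equilibrium gap bounded away from zero on some single origin-destination network with $O(\log(1/\varepsilon))$ links. A final example with three user classes shows that randomly ordered mass departures need not restore existence.

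## 1. Introduction

In an SRDC-DUE, no driver can lower his or her travel cost by changing route or departure time. Demand is given as a table of trip volumes, so nothing in the feasible set bounds the departure rates. Han, Friesz and Yao (2013), hereafter HFY, obtained the missing bound from driver behavior. A high departure rate makes the arrival time increase quickly, and so drivers prefer to leave earlier. This gave existence for the *generalized Vickrey model* (GVM) on arbitrary networks, under slope conditions on the costs that do not involve the network.

### 1.1. Costs incurred en route

That argument uses a cost of the form $\phi(\text{departure time})+\psi(\text{arrival time})$. Two common features of traffic models do not fit this form:

1. a time-varying toll collected partway through the trip;
2. a value of time that differs between links.

On a single bottleneck a toll can be absorbed into $\psi$. With value of time $\alpha$ and early arrival penalty $\beta$, existence then persists as long as the toll falls at a rate bounded below $\alpha-\beta$. One might expect a similar allowance on all networks. We show that there is none, and identify the network-dependent condition that replaces it. All results concern Vickrey queues, large horizons, and drivers who do not wait voluntarily.

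1. An SRDC-DUE exists, and its departure rates obey an explicit bound, whenever the index $\Theta$ in (6) is less than one (Theorem 5.1). The costs of HFY have $\Theta=0$.

2. Take any capacities, merge ratios and slope bounds of a path whose index is finite and at least one. Some network and costs with these data have no equilibrium (Theorem 6.2). The costs are designed for the purpose, and the other paths have index zero.

3. For identical commuters with linear penalties and any small $\varepsilon>0$, there is a series-parallel network with one origin-destination (O-D) pair and $O(\log(1/\varepsilon))$ links with the following property. If demand is large enough and the toll on its access link falls at rate $\varepsilon$, the equilibrium gap is bounded away from zero. The same holds with no toll if time on that link is valued at $\alpha-\varepsilon$ (Theorem 6.5). This size is of optimal order among acyclic networks with one O-D pair and one access link (Proposition 6.6).

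4. With three user classes and designed costs, en route costs that fall arbitrarily slowly can also exclude equilibria with randomly ordered mass departures (Theorem 6.8).

### 1.2. Relation to earlier work

Zhu and Marcotte (2000) proved existence with bounded path flows. Bressan and Han (2013), HFY, and Han et al. (2015) derive bounds from the costs, but treat only costs paid at the two ends of a trip. For one bottleneck, the role of a slope condition goes back to Smith (1984). Mass departures under step tolls appear in Arnott et al. (1990).

Work on tolled Vickrey networks has addressed different questions. Frascaria and Olver (2019) construct particular tolls that support an optimal flow. Graf, Harks and Schwarz (2026) characterize the flows that tolls can implement, and Graf, Ritter and Vargas Koch (2026) study constant tolls. Both take the departure rates as given. We know of no earlier threshold for existence under prescribed en route costs with unrestricted departure rates.

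Two ingredients are borrowed. Theorem 5.1 develops the behavioral argument of HFY. The network of Theorem 6.5 adapts the chained "pulse" gadgets of Cominetti et al. (2022, Section 5.1), who showed that, with a fixed inflow, the equilibrium outflow can exceed the inflow by any factor. We choose the capacities so that the pulse survives when drivers also choose their departure times.

### 1.3. Organization

Section 2 collects mathematical background. Section 3 defines the equilibrium, and Section 4 describes the network loading. Section 5 proves existence below the threshold. Section 6 contains the main results, which are the three non-existence theorems.

## 2. Mathematical preliminaries

We use the following standard facts.

**Fact 1** (Glicksberg, 1952). A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

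**Fact 2.** A nonincreasing function $f$ is differentiable almost everywhere (a.e.), and $f(t')-f(t)\le\int_t^{t'}f'$ for $t<t'$. A function that is differentiable a.e. has zero derivative a.e. on each of its level sets.

**Fact 3.** Let $X,Y$ be absolutely continuous on an interval and equal at its left end. Suppose that $X'\ge Y'$ a.e. on $\{X<Y\}$ and $X'\le Y'$ a.e. on $\{X>Y\}$. Then $X=Y$, because $|X-Y|$ is nonincreasing.

## 3. Continuous-time dynamic user equilibrium

Let $\mathcal W$ be the finite set of O-D pairs. A pair of nodes may be listed several times, with separate copies of its paths, to represent user classes. Each $(i,j)\in\mathcal W$ has a finite set $\mathcal P_{ij}$ of simple paths and a volume $Q_{ij}>0$. Write $\mathcal P=\bigcup\mathcal P_{ij}$ and $Q=\sum Q_{ij}$. The feasible departure rates form the set

$$\Lambda=\Big\{h\in\big(L^2_+[t_0,t_f]\big)^{|\mathcal P|}:\ \sum_{p\in\mathcal P_{ij}}\int_{t_0}^{t_f}h_p(t)\,dt=Q_{ij}\quad\forall (i,j)\in\mathcal W\Big\}.$$

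For a path $p=(a_1,\dots,a_m)$, let $\tau_{p,k}(t)$ be the time at which a driver departing at $t$ leaves $a_k$. This time depends on $h$. The travel cost is

$$\Psi_p(t,h)=\phi_p(t)+\sum_{k=1}^{m-1}\theta_{p,k}\big(\tau_{p,k}(t)\big)+\psi_p\big(\tau_{p,m}(t)\big),\tag{1}$$

where $\phi_p,\theta_{p,k},\psi_p$ are continuous on $\mathbb R$. We call the $\theta_{p,k}$ *en route costs*. A toll at the exit of $a_k$ is one example. Link-dependent values of time $\alpha_a$ give another, namely $\theta_{p,k}(s)=(\alpha_{a_k}-\alpha_{a_{k+1}})s$. Additive constants play no role, so we do not require costs to be positive.

**Definition 3.1 (Dynamic user equilibrium).** Let $v_{ij}(h)$ be the minimum of $\Psi_p(t,h)$ over $p\in\mathcal P_{ij}$ and $t\in[t_0,t_f]$, and put

$$\operatorname{gap}(h)=\sum_{(i,j)\in\mathcal W}\sum_{p\in\mathcal P_{ij}}\int_{t_0}^{t_f}\big(\Psi_p(t,h)-v_{ij}(h)\big)h_p(t)\,dt .$$

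A vector $h\in\Lambda$ is a DUE if $\operatorname{gap}(h)=0$.

This is equivalent to the variational inequality of Friesz et al. (1993) used by HFY. The phrase *every large horizon* will mean every $[t_0,t_f]$ containing a certain bounded interval that depends on the data.

## 4. The dynamic network loading

### 4.1. The generalized Vickrey model

Link $a$ has capacity $M_a\in(0,\infty)$ and free flow time $T_a\ge0$. Let $u_a$ be its inflow and $U_a$ its cumulative inflow. In the GVM its exit time function is

$$\tau_a(t)=T_a+\max_{s\le t}\Big\{s+\frac{U_a(t)-U_a(s)}{M_a}\Big\}.\tag{2}$$

We call $a$ *queued* at $t$ if $\tau_a(t)>t+T_a$. The exit flow never exceeds $M_a$, and equals $M_a$ while a queue is being served. The function $\tau_a$ is nondecreasing and absolutely continuous, and a.e.

$$\tau_a'(t)=\begin{cases}u_a(t)/M_a&\text{if $a$ is queued at $t$,}\\ \max\{1,\,u_a(t)/M_a\}&\text{otherwise.}\end{cases}\tag{3}$$

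### 4.2. The network model

The network is a directed graph with link set $A$, and parallel links are allowed. We assume that it is acyclic or that all $T_a$ are positive. Under first-in-first-out service, the cumulative inflow and outflow of path $p$ on link $a$ satisfy

$$W_a^p\big(\tau_a(t)\big)=U_a^p(t).\tag{4}$$

Drivers enter the next link immediately, so $\tau_{p,k}=\tau_{a_k}\circ\dots\circ\tau_{a_1}$. These functions, and hence $\Psi_p$, are defined for all real $t$. By (2), no trip lasts longer than

$$\bar D=\sum_{a\in A}\big(T_a+Q/M_a\big).\tag{5}$$

The following continuity property is known; see Cominetti et al. (2015). We include a short proof.

**Lemma 4.1.** *If departure rates $h^j$ converge weakly in $L^2$ to $h$, then the corresponding functions $\tau_{p,k}$ converge uniformly.*

*Proof.* The cumulative departures are monotone and converge pointwise to a continuous limit, so they converge uniformly. Suppose that the functions $U_a^p$ converge uniformly up to time $T$. By (2), so does $\tau_a$. Each $W_a^p$ is $M_a$-Lipschitz, so (4) gives uniform convergence of $W_a^p$ up to time $T+T_a$. Now use induction over time steps of length $\min_aT_a$, or over a topological order. The limiting $\tau_a$ are uniformly continuous, so the compositions also converge uniformly. ∎

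Our examples are acyclic, and many of their links have $T_a=0$. This is only a normalization, since shifting the clock at each node makes all free flow times positive.

## 5. Existence of the DUE

### 5.1. Assumptions and the index

**A1.** There are constants $L_p\ge0$, $\sigma_{p,k}\ge0$ and $\Delta_p>0$ such that the functions

$$\phi_p(t)+L_pt,\qquad\theta_{p,k}(t)+\sigma_{p,k}t,\qquad\psi_p(t)-\Delta_pt$$

are nondecreasing.

**A2.** There is an interval $J\subset[t_0,t_f]$ of positive length such that $\Psi_p(t,h)\le\Psi_p(t_0,h)$ for all $t\in J$, $p\in\mathcal P$ and $h\in\Lambda$.

Thus $\sigma_{p,k}$ limits how fast an en route cost may fall. Assumption A2 says that the horizon starts early enough. By (5), it holds on every large horizon if the cost of a trip of bounded duration tends to infinity as $t\to-\infty$. All examples in Section 6 have this property.

Call $e$ an *access link* if some path begins with it. Let $\mathcal P_e$ be the set of those paths, and let $g_e=\sum_{p\in\mathcal P_e}h_p$ be their total departure rate. Let $F_a$ be the total capacity of the links entering the tail of $a$. The *merge ratio* of $a$ is $r_a=\max\{1,F_a/M_a\}$, except that $r_a=\infty$ for access links. For $p=(a_1,\dots,a_m)$ define

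$$\Theta_p=\frac{M_{a_m}}{\Delta_pM_{a_1}}\sum_{k=1}^{m-1}\sigma_{p,k}\,r_{a_2}\cdots r_{a_k},\qquad \Theta=\max_e\sum_{p\in\mathcal P_e}\Theta_p .\tag{6}$$

An empty product is $1$, and $0\cdot\infty=0$. The index is finite whenever no link enters an origin.

### 5.2. Existence below the threshold

Put $B_p=M_{a_m}L_p/\Delta_p$ and $K_e=M_e+F_e$. When $\Theta<1$, put

$$H_e=\frac{\sum_{p\in\mathcal P_e}B_p+\Theta K_e}{1-\Theta}.$$

**Theorem 5.1 (Existence).** *Let A1 and A2 hold, and let $\Theta<1$. Then a DUE exists. For each access link $e$ and each $p\in\mathcal P_e$, every DUE satisfies*

$$g_e\le H_e,\qquad h_p\le B_p+\Theta_p(K_e+H_e)\qquad\text{a.e.}$$

*Proof.* The proof has three parts.

**Part 1.** Fix $h\in\Lambda$ and $p=(a_1,\dots,a_m)\in\mathcal P_e$. By A1, the function

$$\Psi_p(t,h)+L_pt+\sum_{k<m}\sigma_{p,k}\tau_{p,k}(t)-\Delta_p\tau_{p,m}(t)\tag{7}$$

is nondecreasing in $t$. By (3), $\tau_{p,1}'\le(K_e+g_e)/M_e$, and $\tau_a$ is $r_a$-Lipschitz whenever $r_a$ is finite. Hence

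$$\tau_{p,k}'\le r_{a_2}\cdots r_{a_k}\,(K_e+g_e)/M_e .$$

By (4) and the capacity of the last link, $\tau_{p,m}'\ge h_p/M_{a_m}$. Differentiating (7) therefore gives, a.e.,

$$\frac{M_{a_m}}{\Delta_p}\,\Psi_p'\ \ge\ h_p-B_p-\Theta_p(K_e+g_e).\tag{8}$$

Write $c_p=M_{a_m}/\Delta_p$, and sum (8) over the paths in use at time $t$. This yields

$$\sum_{p\in\mathcal P_e:\ h_p(t)>0}c_p\Psi_p'(t)\ \ge\ (1-\Theta)\big(g_e(t)-H_e\big).\tag{9}$$

At a DUE, Fact 2 gives $\Psi_p'=0$ a.e. on $\{h_p>0\}$. The two stated bounds follow from (9) and (8).

**Part 2.** Choose $H>\max_eH_e$ with $H|J|>Q$. Let $\mathcal C$ be the set of nonnegative $h$ with $g_e\le H$ for every $e$. The set $\Lambda\cap\mathcal C$ is nonempty and convex, and it is compact and metrizable in the weak topology. By Lemma 4.1, the correspondence

$$h\mapsto\operatorname*{argmin}_{\tilde h\in\Lambda\cap\mathcal C}\ \langle\Psi(\cdot,h),\tilde h\rangle$$

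has a closed graph. Fact 1 provides a fixed point $h^*$. From now on, $\Psi_p$ and $g_e$ refer to $h^*$.

Consider the minimum of $\langle\Psi,h\rangle$ over the $h\in\mathcal C$ with prescribed O-D volumes. It is a convex function of those volumes and is finite near $(Q_{ij})$. Let $(v_{ij})$ be a subgradient there, and write $v_p=v_{ij}$ for $p\in\mathcal P_{ij}$. Then $h^*$ minimizes $\sum_p\int(\Psi_p-v_p)h_p\,dt$ over all of $\mathcal C$.

This minimization separates over $t$ and $e$. Put

$$\mu_e(t)=\max\Big\{0,\ \max_{p\in\mathcal P_e}\big(v_p-\Psi_p(t)\big)\Big\}.$$

For a.e. $t$ and each $p\in\mathcal P_e$, we obtain

$$h_p^*(t)>0\ \Rightarrow\ \Psi_p(t)+\mu_e(t)=v_p,\qquad\quad \mu_e(t)>0\ \Rightarrow\ g_e(t)=H.\tag{10}$$

**Part 3.** It remains to show that $\mu_e\equiv0$. Since $h^*$ is bounded, all $\tau_{p,k}$ are Lipschitz. By (7), there is $c\ge0$ for which every $\Psi_p(t)+ct$ is nondecreasing. Hence $\mu_e(t)-ct$ is nonincreasing.

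By (10) and Fact 2, $\Psi_p'=-\mu_e'$ a.e. on $\{h_p^*>0\}$. Since $H>H_e$, inequality (9) gives $\mu_e'<0$ a.e. on $\{\mu_e>0\}$. Also $\mu_e'=0$ a.e. on $\{\mu_e=0\}$. By Fact 2, $\mu_e$ is nonincreasing.

Because $H|J|>Q$, (10) shows that $\mu_e$ vanishes somewhere in $J$. Assumption A2 then gives $\mu_e(t_0)=0$, so $\mu_e\equiv0$. Thus $\Psi_p\ge v_p$ throughout the horizon, with equality a.e. on $\{h_p^*>0\}$. Hence $h^*$ is a DUE. ∎

**Remark 5.2.** If all en route costs are nondecreasing, then $\Theta=0$ and $h_p\le M_{a_m}L_p/\Delta_p$. This includes the existence theorem and the path flow bound of HFY for the GVM (Theorem 5.7 and Proposition 5.9 of their arXiv version).

## 6. Non-existence of the DUE

The three examples share one mechanism. A driver who is delayed before a falling toll pays less. If queues further downstream are draining, the delay hardly changes that driver's arrival time. A later position in the first queue is then better than an earlier one.

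### 6.1. Sharpness of the threshold

The following lemma lets us control when auxiliary traffic is present.

**Lemma 6.1.** *Consider an O-D pair with one path. Suppose that its first link has capacity $C$, zero free flow time and no other traffic. Let its volume be $2\omega C$, and let its cost be*

$$N(s-t)+N\rho\,|s-\bar t|+R(t,h),\qquad s=\tau_{p,1}(t),\tag{11}$$

*where $N>0$, $\rho\ge\frac12$ and $|R|\le N/4$. Let the horizon contain $[\bar t-\omega-1,\bar t+\omega+1]$. Then, in every DUE, the first link is queued when $|t-\bar t|<\omega-1$, and discharges nothing when $|t-\bar t|>\omega+1$.*

*Proof.* Write the equilibrium cost as $N\rho x$. Almost every driver leaves the link at a time $s$ with $|s-\bar t|\le x+\frac12$. The capacity therefore forces $\omega\le x+\frac12$.

If the link is not queued at a time $t$ in the horizon, then $s=t$, and equilibrium requires $|t-\bar t|\ge x-\frac12$. So the link is queued, and discharges at rate $C$, at all times in the horizon with $|t-\bar t|<x-\frac12$. The volume then forces $x-\frac12\le\omega$. Both claims follow. ∎

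**Theorem 6.2 (Sharpness).** *Let $m\ge2$. Take any positive numbers $M_1,\dots,M_m,\Delta$, any $\sigma_1,\dots,\sigma_{m-1}\ge0$, and any finite $r_k\ge\max\{1,M_{k-1}/M_k\}$ for $2\le k\le m-1$. Suppose that*

$$\Theta^*:=\frac{M_m}{\Delta M_1}\sum_{k=1}^{m-1}\sigma_k\,r_2\cdots r_k\ \ge\ 1 .$$

*Then there are an acyclic network, volumes, and costs satisfying A1, with the following properties. One path has these capacities, merge ratios and slope bounds. All other paths have index zero, so $\Theta=\Theta^*$. On every large horizon, A2 holds and no DUE exists.*

The restriction on $r_k$ excludes nothing, since merge ratios always satisfy it.

*Proof.* The proof has three parts.

**Part 1.** All free flow times are zero. The main path is $p=(a_1,\dots,a_m)$, where $a_k$ has capacity $M_k$. Its volume is $6M_1$. Writing $\tau_k=\tau_{p,k}(t)$, we give it the cost

$$\Psi_p=N(\tau_1-t)+N|\tau_1-4|+\Delta(\tau_m-t)-\sum_{k<m}\sigma_k(\tau_k-t).$$

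Since $s+|s-4|$ is nondecreasing, this cost satisfies A1 with the prescribed $\sigma_k$ and $\Delta$. It has the form (11) with $\rho=1$, $\bar t=4$ and $\omega=3$.

Put $Z=4r_2\cdots r_{m-1}$. For $k=2,\dots,m$, add a feeder link $b_k$ from a new origin to the tail of $a_k$. Each feeder carries one O-D pair, with the following data.

| Feeder | Capacity $C$ | Path | $\bar t$ | $\omega$ |
|---|---|---|---|---|
| $b_k$, $k<m$ | $r_kM_k-M_{k-1}$ | $(b_k,a_k,\dots,a_{m-1})$ | $Z$ | $Z$ |
| $b_m$ | $2M_m$ | $(b_m,a_m)$ | $-Z$ | $Z$ |

A feeder of capacity zero is omitted. Each feeder pair has volume $2\omega C$ and cost (11), with $\rho=\frac12$ and with $R$ equal to the trip duration. These costs satisfy A1 with nondecreasing en route terms. The merge ratio of $a_k$ is $r_k$ for $2\le k<m$.

By (5), all remainders $R$ are bounded independently of $N$. Choose $N>\sum_k\sigma_k$ so large that Lemma 6.1 applies to every O-D pair.

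**Part 2.** Suppose that a DUE exists. By Lemma 6.1, $a_1$ is queued during $(2,3)$. Hence the interval $I=\{t:\tau_{p,1}(t)\in(2,3)\}$ carries a positive volume of departures, and $a_1$ is queued at every $t\in I$.

No traffic enters $a_2,\dots,a_{m-1}$ before time $-1$, and $\tau_{a_k}$ is $r_k$-Lipschitz. Therefore

$$2<\tau_{p,k}(t)\le-1+4r_2\cdots r_k<Z\qquad(t\in I,\ k<m).$$

The feeders $b_2,\dots,b_{m-1}$ discharge at capacity throughout $(2,Z)$.

Let $2\le k<m$, and suppose that $a_{k-1}$ discharges at capacity during $\tau_{p,k-1}(I)$, as $a_1$ does. Then $a_k$ receives inflow $r_kM_k\ge M_k$ during that interval. By (3), $\tau_{a_k}$ has slope $r_k$ there, and $a_k$ discharges at capacity during $\tau_{p,k}(I)$. Now take $t<t'$ in $I$ and put $n=\int_t^{t'}h_p$. Induction on $k$ gives

$$\tau_{p,k}(t')-\tau_{p,k}(t)=r_2\cdots r_k\,\frac n{M_1}\qquad(k<m).$$

**Part 3.** The last feeder delivers volume $4ZM_m$ to $a_m$ during $[-2Z-1,1]$. This volume cannot be served before time $2Z-1>Z$. So throughout $(2,Z)$ the link $a_m$ is queued and receives only traffic of path $p$. Hence $\tau_{p,m}(t')-\tau_{p,m}(t)=n/M_m$.

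Since $\tau_{p,1}<4$ on $I$, we conclude that

$$\Psi_p(t')-\Psi_p(t)=-\Big(N+\Delta-\sum_k\sigma_k\Big)(t'-t)+\frac{\Delta\, n}{M_m}(1-\Theta^*)<0 .$$

Thus the cost is strictly decreasing on an interval that carries positive volume. This is impossible at a DUE. ∎

For example, take $m$ links of unit capacity, merge ratios $2$, and one toll just before the last link. The critical slope of that toll is $\Delta/2^{m-2}$.

### 6.2. Identical commuters with one origin and one destination

We now dispense with auxiliary traffic and designed costs. Fix $\nu\in(0,1)$. A *profile with peak $u>\nu$* is a step function $f\ge\nu$ on an interval $[0,y]$ that equals $u$ on some final interval $[x,y]$ with $x<y$.

Given $u$, put $\delta=(u-\nu)/4$. A *stage* has an entrance, a middle node, an exit, and the following four links.

| Link | From, to | Capacity | Free flow time |
|---|---|---|---|
| $a$ | entrance, middle | $\nu+3\delta$ | $0$ |
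| $b$ | middle, exit | $\nu$ | $0$ |
| $c$ | entrance, exit | $3\delta$ | $T_c$ |
| $d$ | middle, exit | $u$ | $T_d$ |

**Lemma 6.3.** *For each profile $f$ with peak $u$, there are $T_c,T_d>0$ and a profile $f^+$ with peak $\nu+\frac32(u-\nu)$ and $\int f^+\le\int f$, such that the following holds. Suppose that the inflow to the stage vanishes before time $0$ and equals $f$ on the domain of $f$. Suppose also that almost every driver takes a quickest route through the stage. Then the outflow equals $f^+$ on the domain of $f^+$.*

*Proof.* For a driver entering the stage at $t$, let $X_a(t),X_b(t),X_c(t)$ be the times of leaving $a,b,c$ respectively. Link $d$ is never queued, so route $ad$ has exit time $X_a+T_d$. Let $z(t)$ be the inflow to $a$.

**Part 1.** As long as everyone uses route $ab$, we have $X_b(t)=\nu^{-1}\int_0^tf$. By (3), the functions $X_b-t$ and $X_b-X_a$ are then nondecreasing. On $[x,y]$ both are strictly increasing, and so is $X_a-t$.

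Put $t_1=(x+y)/2$ and $T_c=X_b(t_1)-t_1$. We will choose $T_d>X_b(t_1)-X_a(t_1)$. Then $t_1$ is the first entry time at which another route is as quick as $ab$. So everyone entering before $t_1$ does use $ab$, and these drivers leave at rate $\nu$. The driver entering at $t_1$ meets queues on both $a$ and $b$.

**Part 2.** Choose $t_2\in(t_1,y)$ so close to $t_1$ that, whatever the route choices, these two queues persist for all entry times up to $t_2$. While $d$ is unused, we have $X_a'=z/M_a$ and $X_b'=z/\nu$.

Where $X_b<X_c$ we have $z=u$, so $X_b'>1\ge X_c'$. Where $X_b>X_c$ we have $z=0$, so $X_b'=0\le X_c'$. By Fact 3, $X_b=X_c$.

Since $X_c'\ge(u-z)/M_c$, the common slope is at least $u/(\nu+3\delta)>1$. By (3), it follows that $X_c'=(u-z)/M_c$, and so the slope is exactly $u/(\nu+3\delta)$. This determines $z>0$, and shows that $X_b-X_a$ is strictly increasing.

Put $T_d=X_b(t_2)-X_a(t_2)$. Then $d$ is indeed unused by drivers entering before $t_2$. Those entering in $[t_1,t_2]$ leave at rate $\nu+3\delta$, and $c$ is queued at $t_2$.

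**Part 3.** Choose $t_3\in(t_2,y)$ so close to $t_2$ that, whatever the route choices, the queues on $a$, $b$ and $c$ persist for all entry times up to $t_3$.

Where $X_b<X_a+T_d$, all of $z$ goes on to $b$, so $X_b'=z/\nu\ge X_a'$. Where $X_b>X_a+T_d$, we have $X_b'=0$. By Fact 3, $X_b=X_a+T_d$. Hence $X_b'=z/M_a$, while $X_c'=(u-z)/M_c$.

Fact 3 again gives $X_b=X_c$, now with common slope $u/(M_a+M_c)$. Drivers entering in $[t_2,t_3]$ therefore leave at rate $M_a+M_c=\nu+6\delta$.

Drivers entering after $t_3$ cannot leave before $X_b(t_3)$. So the outflow on $[0,X_b(t_3)]$ is a fixed step function $f^+$ with successive values $\nu$, $\nu+3\delta$ and $\nu+6\delta$. Its integral is $\int_0^{t_3}f$. ∎

Let $G_n$ consist of $n$ stages in series. The first is built for the profile $f\equiv1$ on $[0,1]$. Each later stage is built for the output profile of its predecessor. The final peak is

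$$u_n=\nu+(1-\nu)(3/2)^n .$$

**Lemma 6.4.** *Suppose that traffic enters $G_n$ at rate at most $1$, that none enters before time $0$, and that almost every driver takes a quickest path through $G_n$. Let $\ell(s)$ be the earliest arrival time for entry at time $s$. Then:*

*(i) $\ell(s)\le s/\nu$ for all $s\ge0$;*

*(ii) if the entry rate is $1$ on $[0,1]$, then $\ell$ has slope $1/u_n$ on a subinterval of $[0,1]$ of positive length.*

*Proof.* Let $\ell_v(s)$ be the earliest arrival time at node $v$. We first show that almost every driver reaches each node $v$ of his or her path at time $\ell_v(s)$.

Suppose that a driver on a quickest path reaches $v$ later than this. Then the arrival time function of the rest of that path is constant on an interval of positive length, with value equal to the driver's arrival time. There are only countably many such values. Arrivals have bounded density, so these drivers have zero volume.

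In particular, almost every driver takes a quickest route through each stage. Under the hypothesis of (ii), repeated use of Lemma 6.3 shows that some interval of the first unit of traffic arrives at rate $u_n$. Those drivers entered at rate $1$, which proves (ii).

For (i), we use induction along the path formed by the links $a$ and $b$ of all stages. These links have zero free flow time and capacity at least $\nu$. Suppose that $\ell_v(s)\le s/\nu$ for all $s\ge0$ at the tail $v$ of one of them. For $0\le s'\le s$, the volume entering this link between $\ell_v(s')$ and $\ell_v(s)$ is at most $s-s'$. By (2), its head can be reached by time

$$\max_{0\le s'\le s}\big\{\ell_v(s')+(s-s')/\nu\big\}\le s/\nu .\qquad ∎$$

Let $\alpha>\beta>0$ and $\gamma>0$, and let the desired arrival time be $0$. Put

$$\psi(\tau)=\alpha\tau+\beta\max\{-\tau,0\}+\gamma\max\{\tau,0\}.$$

A driver who departs at $t$, leaves the access link at $s$ and arrives at $\tau$ pays

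$$\psi(\tau)-\varepsilon s-\alpha't,\qquad\alpha'\in\{\alpha,\ \alpha-\varepsilon\}.\tag{12}$$

For $\alpha'=\alpha$, this is the usual commuting cost plus a toll that falls at rate $\varepsilon$. For $\alpha'=\alpha-\varepsilon$, there is no toll, and time on the access link is valued at $\alpha-\varepsilon$.

**Theorem 6.5 (Non-existence for identical commuters).** *Let $0<\varepsilon<\min\{\alpha-\beta,\gamma/2\}$. Put $\nu=1-\beta/(2\alpha)$, and choose $n$ with $u_n>(\alpha-\beta)/\varepsilon$. Consider the network with $4n+1$ links formed by an access link of capacity $1$ and zero free flow time, followed by $G_n$. Allow all paths, let the cost be (12), and let $Q\ge4(\beta+\gamma)/\gamma$. Then, on every large horizon,*

$$\inf_{h\in\Lambda}\operatorname{gap}(h)>0 .$$

*In particular, no DUE exists.*

*Proof.* The proof has four parts. Let $c(s)=\psi(s)-(\alpha'+\varepsilon)s$ be the cost of an instantaneous trip at time $s$. It is nonnegative and tends to infinity as $|s|\to\infty$. By (5), on every large horizon, departing outside the horizon costs more than departing at time $0$, whatever $h$ is. Hence $\Psi_p(t,h)\ge v(h)$ for all real $t$, where $v(h)$ is the minimum cost.

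**Part 1.** Suppose that $\operatorname{gap}(h^j)\to0$. We index drivers by the time $s$ at which they leave the access link, and use the following notation:

- $w_p^j(s)$ is the exit flow of the access link on path $p$;
- $t^j(s)$ is the latest departure time that leads to exit at $s$;
- $\ell_p^j(s)$ is the arrival time when the rest of $p$ is entered at $s$.

Intervals on which the exit time is constant carry no departures. Therefore

$$\operatorname{gap}(h^j)=\sum_p\int w_p^j(s)\Big(\psi\big(\ell_p^j(s)\big)-\varepsilon s-\alpha't^j(s)-v(h^j)\Big)ds .$$

The functions $w_p^j$ are bounded by $1$ and have a common bounded support. Pass to a subsequence along which $w^j_p\to w_p$ weakly and $v(h^j)\to v$. By Helly's selection theorem, we may also assume that $t^j(s)\to t(s)$ for every $s$. By Lemma 4.1, $\ell_p^j$ converges uniformly to the arrival time $\ell_p$ obtained by loading $(w_p)$ onto $G_n$.

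Put $w=\sum_pw_p$ and $\ell=\min_p\ell_p$. In the limit, $w\le1$ and $\int w=Q$. The function $t(\cdot)$ is nondecreasing and satisfies $t(s)\le s$. The access link discharges at capacity while a driver waits on it, and this property also passes to the limit. Thus, for every $s$,

$$w=1\ \text{ a.e. on }[t(s),s],\qquad\quad\psi(\ell(s))-\varepsilon s-\alpha't(s)\ge v.\tag{13}$$

The bracket in the gap converges boundedly and pointwise, hence strongly in $L^2$ on the common support. So the limiting integral is zero. Since $\psi$ is strictly increasing, almost every driver takes a quickest path through $G_n$, and

$$\alpha't(s)=\psi(\ell(s))-\varepsilon s-v\qquad\text{a.e. on }\{w>0\}.\tag{14}$$

**Part 2.** Let $s_0$ and $s_1\ge s_0+Q$ be the endpoints of the support of $w$. We have $\ell(s_0)=s_0$, and (13) gives $s_0\le t(s)\le s$ for $s>s_0$. Letting $s\downarrow s_0$ in (14) yields $v=c(s_0)$. Since $\ell(s)\ge s\ge t(s)$, equation (14) also gives $c(s_1)\le v$.

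The function $c$ is strictly increasing on $[0,\infty)$, so $s_0<0$. Moreover,

$$(\gamma-\varepsilon)(Q-|s_0|)\le c(s_1)\le c(s_0)\le(\beta+\varepsilon)|s_0| .$$

Hence $|s_0|\ge(\gamma-\varepsilon)Q/(\beta+\gamma)\ge2>1/\nu$. By Lemma 6.4(i),

$$\ell(s)\le s_0+(s-s_0)/\nu<0\qquad\text{for }s\in[s_0,s_0+1].$$

In particular, $\psi$ has slope $\alpha-\beta$ at all these arrival times.

**Part 3.** Suppose that $t(s)=s$ for some $s\in(s_0,s_0+1]$. Then (13) and Part 2 give

$$0\le\Big(\frac{\alpha-\beta}{\nu}-\varepsilon-\alpha'\Big)(s-s_0).$$

This is false, because $(\alpha-\beta)/\nu<\alpha\le\alpha'+\varepsilon$. So $t(s)<s$ throughout that interval. By (13), $w=1$ at each Lebesgue point of $w$ in the interval. Hence $w=1$ a.e. on $[s_0,s_0+1]$.

**Part 4.** By Lemma 6.4(ii), $\ell$ has slope $1/u_n$ on a subinterval of $[s_0,s_0+1]$. There the right side of (14) has slope $(\alpha-\beta)/u_n-\varepsilon<0$. The left side is nondecreasing, which is a contradiction. ∎

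For instance, let $(\alpha,\beta,\gamma)=(2,1,4)$ and $\varepsilon=0.01$. This is one percent of the critical slope for a single bottleneck. Then $n=15$ suffices, and the network has $61$ links.

For fixed $\alpha,\beta,\gamma$, the construction uses $O(\log(1/\varepsilon))$ links. This order cannot be improved.

**Proposition 6.6.** *Consider an acyclic network with one O-D pair and one access link, with all paths allowed and cost (12). If $4^{|A|}\varepsilon<\alpha-\beta$, then a DUE exists on every large horizon.*

*Proof.* If the access link $e$ ends at the destination, absorb the term $-\varepsilon s$ into $\psi$ and apply Theorem 5.1. Otherwise, delete the links that lie on no path.

The outflow of a link never exceeds the essential supremum of its inflow. By induction, the inflow to a link other than $e$ is at most $M_e$ times the number of paths from the origin to its tail. That number is at most $|\mathcal P|$. So lowering every larger capacity to $M_e|\mathcal P|$ changes no exit time.

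After this change, $\Theta\le|\mathcal P|^2\varepsilon/(\alpha-\beta)$. Since $|\mathcal P|\le2^{|A|}$, Theorem 5.1 applies. ∎

**Remark 6.7.** For $\varepsilon=0$ and any $n$, the network of Theorem 6.5 has a DUE, and Parts 1–3 of the proof apply to every DUE. By (14), the total departure rate equals $\alpha u_n/(\alpha-\beta)$ on an interval, although every trip crosses a link of capacity one. So the bound of HFY has no analogue in which the total departure rate is controlled by the cost slopes and the minimum cut capacity alone.

### 6.3. Mass departures in random order

The GVM admits Dirac masses in the inflow. Following the treatment of step tolls in Arnott et al. (1990), one may serve such a mass in random order. Departures are then measures. A driver departing at $t$ leaves the access link $e$ at a time uniformly distributed on $[\tau_e(t-),\tau_e(t+)]$. In a *lottery equilibrium*, almost every driver minimizes expected cost.

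**Theorem 6.8 (Non-existence with lotteries).** *For every $\varepsilon\in(0,1]$ there is a network with three links and three user classes that has no lottery equilibrium on any large horizon. Its costs satisfy A1, with all $\sigma_{p,k}\le\varepsilon$ and all $\Delta_p\ge1/10$.*

*Proof.* The proof has three parts.

**Part 1.** Put $\sigma_1=\varepsilon^2/2000$, $\sigma_2=\varepsilon$ and $M=1/\sigma_1$. All free flow times are zero. Classes 1 and 2 have volumes $1$ and $5$. Both use an access link $e$ of capacity $1$, followed by a link $a$ of capacity $M$. With $t,s,\tau$ as in (12), class $i$ pays

$$-t+\sigma_i\max\{-s,0\}+2\max\{s,0\}+\tau/10 .$$

The third class enters $a$ through a feeder of capacity $2M$. Its volume is $200M$. Its cost is that of the feeders in Theorem 6.2, with $\bar t=-100$, $\omega=50$ and $N$ large.

Suppose that a lottery equilibrium exists. On a large horizon nobody departs at either endpoint. The third class has no atom, because its cost increases strictly with $s$, so departing just before an atom would be cheaper. The proof of Lemma 6.1 therefore applies, and this class enters $a$ during $[-151,-49]$. Consequently $a$ is queued throughout $(-49,49)$, and during that period it receives traffic only from $e$.

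After subtracting $\tau_a(0)/10$, write the cost of class $i\in\{1,2\}$ as $Y_i(s)-t$. The functions $Y_i$ have the following properties:

- $Y_i(0)=0$, and $Y_1(s)=Y_2(s)\ge2s$ for $s\ge0$;
- the slope of $Y_i$ lies in $[-\sigma_i,-\sigma_i/2]$ on $(-49,0)$;
- the slope of $Y_i$ lies in $[2,3]$ on $(0,49)$.

Departure at time $0$ costs at most $Y_i(6)\le18$. Departure after time $18$ costs more than this. Since $\tau_a(0)\le201$, departure at $t\le-49$ costs at least $-t+(t-201)/10\ge24$. So both classes leave $e$ within $(-49,24]$.

**Part 2.** Among times without an atom whose exit time lies in $(-49,0]$, the cost decreases strictly with the departure time. Such departures therefore have zero volume. An atom that is fully served by time $0$ is also impossible, since departing just after it would be cheaper.

Some drivers must leave $e$ before time $0$. Otherwise, departing just before $0$ would cost almost nothing, while almost every driver would have positive cost.

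It follows that the first drivers form an atom served during an interval $[-x,y]$ with $x,y>0$. This atom departs at time $-x$. Let $E_i$ be the average of $Y_i$ over $[-x,y]$, and put $z=y/x$. The slope bounds give

$$E_i\ge x\,\frac{\sigma_i/4+z^2}{1+z},\qquad\text{and hence}\qquad E_2\ge\frac{\varepsilon x}{8}.\tag{15}$$

Joining the atom costs $x+E_i$. Comparing with departures just before and just after it, we see that the equilibrium costs satisfy

$$v_i\le x+\sigma_ix,\qquad v_i\le x+3y.\tag{16}$$

**Part 3.** Suppose first that class 2 has positive volume in the atom. Then $v_2=x+E_2$, and (15) and (16) give $z\ge\varepsilon/24$. It follows that

$$E_1\ge\frac{xz^2}{1+z}\ge\frac{\varepsilon^2x}{1152}>\sigma_1x .$$

By (16), class 1 is not in the atom. It therefore leaves $e$ after time $y$, where the two classes have equal costs. Hence $v_1\ge v_2\ge x+\varepsilon x/8$, which contradicts (16).

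Suppose instead that the atom contains only class 1. Then $x\le1$, so $v_2\le2$ by (16). All five units of class 2 leave $e$ after time $0$, so their mean exit time is at least $5/2$. Each pays $Y_2(s)-t\ge s$. Thus $v_2\ge5/2$, which is again a contradiction. ∎

## 7. Conclusion

The existence theorem of HFY extends to en route costs with $\Theta<1$, and the constant $1$ cannot be improved for any path profile. No positive allowance for falling tolls, or for differences in the value of time, is valid on all networks. This remains true for identical commuters with one origin and one destination. A pricing model that optimizes over smooth tolls therefore cannot assume that each candidate toll has an equilibrium.

The results have three limits:

1. The threshold is a worst-case statement, and a particular instance with $\Theta\ge1$ may still have an equilibrium. We proved sharpness with one path per access link, not for every way of sharing an access link among several paths.
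2. Theorem 6.8 uses several user classes. We make no claim about lottery equilibria in the network of Theorem 6.5.
3. We did not study drivers who may stop and wait for a toll to fall, as in the braking model of Lindsey et al. (2012).

## References

Arnott, R., de Palma, A., Lindsey, R., 1990. Economics of a bottleneck. *Journal of Urban Economics* 27, 111–130.

Bressan, A., Han, K., 2013. Existence of optima and equilibria for traffic flow on networks. *Networks and Heterogeneous Media* 8, 627–648.

Cominetti, R., Correa, J., Larré, O., 2015. Dynamic equilibria in fluid queueing networks. *Operations Research* 63, 21–34.

Cominetti, R., Correa, J., Olver, N., 2022. Long-term behavior of dynamic equilibria in fluid queuing networks. *Operations Research* 70, 516–526. arXiv:2112.10412.

Frascaria, D., Olver, N., 2019. Algorithms for flows over time with scheduling costs. arXiv:1912.00082.

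Friesz, T.L., Bernstein, D., Smith, T.E., Tobin, R.L., Wie, B.W., 1993. A variational inequality formulation of the dynamic network user equilibrium problem. *Operations Research* 41, 179–191.

Glicksberg, I.L., 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

Graf, L., Harks, T., Schwarz, J., 2026. Tolls for dynamic equilibrium flows. arXiv:2608.12136.

Graf, L., Ritter, L., Vargas Koch, L., 2026. Long-term behavior of Nash flows over time with tolls. arXiv:2611.36526.

Han, K., Friesz, T.L., Szeto, W.Y., Liu, H., 2015. Elastic demand dynamic network user equilibrium: Formulation, existence and computation. *Transportation Research Part B* 81, 183–209.

Han, K., Friesz, T.L., Yao, T., 2013. Existence of simultaneous route and departure choice dynamic user equilibrium. *Transportation Research Part B* 53, 17–30. arXiv:1211.0898.

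Lindsey, R., van den Berg, V.A.C., Verhoef, E.T., 2012. Step tolling with bottleneck queuing congestion. *Journal of Urban Economics* 72, 46–59.

Smith, M.J., 1984. The existence of a time-dependent equilibrium distribution of arrivals at a single bottleneck. *Transportation Science* 18, 385–394.

Zhu, D., Marcotte, P., 2000. On the existence of solutions to the dynamic user equilibrium problem. *Transportation Science* 34, 402–414.
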